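\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{titlesec}
\titleformat{\subsubsection}[runin]{\normalfont\normalsize\bfseries}{}{0pt}{}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Ld}[1]{\mathrm{L}(#1)}
\newcommand{\VC}[1]{\mathrm{VC}(#1)}
\newcommand{\Iso}[1]{\mathbf{Iso}(#1)}
\newcommand{\Fin}[1]{\mathbf{Iso}_{\mathrm{fin}}(#1)}

\title{On online learnable graphs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cipriani, Delle Rose, San Mauro and Sold\`a proved that three properties of a countably infinite graph coincide: \emph{online learnability} of all its copies, \emph{PAC learnability} of the copies obtained by moving finitely many vertices, and \emph{automorphic triviality}. We give a short proof from the definitions, with no forbidden subgraphs, no structure theorem and no case analysis. If the graph is automorphically trivial, the perceptron learns its copies. If it is not, a greedy choice yields infinitely many transpositions that switch edges off independently of one another. The same proof gives explicit bounds and applies to uniform hypergraphs.
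\end{abstract}

\tableofcontents

\section{Introduction}
Suppose that a graph $G$ on $\N$ is known up to isomorphism, and that we must predict the edges of an unknown relabeling of it. Cipriani, Delle Rose, San Mauro and Sold\`a \cite{CDSS} cast this task as a problem of statistical learning. Their hypothesis classes include the family $\Iso{G}$ of all relabelings of $G$, and the family $\Fin{G}$ of those that move finitely many vertices. Their main theorem says that either class is learnable, in the online or in the PAC sense, exactly when $G$ is \emph{automorphically trivial}, that is, when all but finitely many of its vertices can be permuted freely. The purpose of this paper is to give a simpler proof of that theorem.

\subsubsection*{Related work and motivations}
The only earlier proof we know is the original one \cite[Section~3]{CDSS}. It obtains a learner from a structural description of automorphically trivial graphs, treating separately the graphs that are eventually complete and those that are eventually edgeless. For the converse, it introduces three families of finite graphs: matchings with added isolated vertices, their complements, and graphs in which some vertex has many neighbors and many non-neighbors. It then bounds the VC dimension of each family from below, transfers such bounds from induced subgraphs to the whole graph, and shows by an analysis of degrees that a non-trivial graph contains arbitrarily large members of one family. Similar obstructions govern the hereditary classes of polynomial speed, studied by Scheinerman and Zito \cite{SZ}; see Lozin \cite[Theorem~15]{Lozin}.

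Our argument does not need to know what $G$ looks like. It uses three familiar ideas. The learner is Rosenblatt's perceptron \cite{Rosenblatt}, and its mistake bound, which we reprove in one displayed line, is due to Block \cite{Block} and Novikoff \cite{Novikoff}; perceptrons have been run on pairs of vertices before, for instance in \cite{GHP}. The notion of a vertex that distinguishes two others is standard (see \cite[Definition~1]{Lozin}). Finally, storing bits in a copy of a non-trivial structure, one rearrangement of fresh elements at a time, goes back to Knight's theorem on the upward closure of degree spectra \cite{Knight}.

\subsubsection*{Our results}
We prove the main theorem of \cite{CDSS} (Theorems~3.4 and~3.8 there) in full.

\begin{thm}[Cipriani, Delle Rose, San Mauro and Sold\`a]\label{thm:main}
For every graph $G$ on $\N$, the following are equivalent:
\begin{enumerate}
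\item[\rm(1)] $G$ is automorphically trivial;
\item[\rm(2)] $\Iso{G}$ is online learnable;
\item[\rm(3)] $\Iso{G}$ is PAC learnable;
\item[\rm(4)] $\Fin{G}$ is PAC learnable.
\end{enumerate}
\end{thm}

The simplification comes from two observations.
\begin{itemize}
\item In an automorphically trivial graph, adjacency is a \emph{linear} function with finitely many non-zero coefficients. Hence one learner, which is told nothing about $G$, works for all such graphs (Theorem~\ref{thm:learn}).
\item In any other graph we can greedily choose disjoint transpositions, each of which destroys an edge. Each choice conflicts with at most one earlier choice, so \emph{two colors} remove all conflicts, and the edges of one color are shattered (Theorem~\ref{thm:shatter}). This replaces the whole analysis of induced subgraphs.
\end{itemize}

\subsubsection*{Structure of the paper}
Section~\ref{sec:pre} recalls the definitions and Section~\ref{sec:main} contains the proof. Section~\ref{sec:more} records two by-products, which are not needed for Theorem~\ref{thm:main}.

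\section{Preliminaries}\label{sec:pre}

\subsection{Graph theoretical notation}
Graphs are simple and undirected, with vertex set $\N$. A \emph{pair} is a two-element subset of $\N$. The \emph{sign} $\chi_G(e)$ of a pair $e$ is $+1$ if $e$ is an edge of $G$, and $-1$ otherwise.

\begin{dfn}
For a permutation $h$ of $\N$, the \emph{copy} $h(G)$ is the graph whose edges are the images under $h$ of the edges of $G$. We write $\Iso{G}$ for the set of all copies of $G$, and $\Fin{G}$ for the set of copies $h(G)$ where $h$ moves finitely many vertices.
\end{dfn}

In \cite{CDSS} the latter class is written $\bigcup_k \mathbf{Iso}_k(G)$, and hypotheses are evaluated on $\N\times\N$. Since adjacency is symmetric and irreflexive, working with pairs changes neither of the notions below.

\subsection{Statistical learning of graphs}
Let $\Hyp$ be a non-empty set of graphs.

\subsubsection*{Online learning}
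A target $H\in\Hyp$ is hidden from a deterministic learner. In each round the learner is shown a pair $e$, predicts $\chi_H(e)$, and is then told its value. The class $\Hyp$ is \emph{online learnable} if, for some $d\in\N$, some learner makes at most $d$ mistakes for every target and every sequence of pairs. The least such $d$ is the \emph{Littlestone dimension} $\Ld{\Hyp}$ \cite{Littlestone}; if there is none, $\Ld{\Hyp}=\infty$.

\subsubsection*{PAC learning}
A finite set of pairs is \emph{shattered} by $\Hyp$ if every assignment of signs to these pairs occurs in some $H\in\Hyp$. The \emph{VC dimension} $\VC{\Hyp}$ is the supremum of the sizes of the shattered sets. As in \cite{CDSS}, we adopt the characterization of \cite{BEHW} as a definition: $\Hyp$ is \emph{PAC learnable} if $\VC{\Hyp}<\infty$.

\begin{rem}\label{rem:easy}
We have $\VC{\Fin{G}}\le\VC{\Iso{G}}\le\Ld{\Iso{G}}$. The first inequality holds because $\Fin{G}\subseteq\Iso{G}$. For the second, show a learner the pairs of a shattered set in turn and contradict each prediction; some target agrees with all these answers.
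\end{rem}

\section{A characterization of online learnable graphs}\label{sec:main}
In this section we prove Theorem~\ref{thm:main}. It is convenient to name the finite sets that witness automorphic triviality, a notion due to Knight \cite{Knight}.

\begin{dfn}
A finite set $S\subseteq\N$ is a \emph{core} of $G$ if every permutation of $\N$ that fixes $S$ pointwise is an automorphism of $G$. A graph is \emph{automorphically trivial} if it has a core.
\end{dfn}

The proof runs through the following cycle.
\[
(1)\ \xrightarrow{\ \text{Theorem~\ref{thm:learn}}\ }\ (2)\
\xrightarrow{\ \text{Remark~\ref{rem:easy}}\ }\ (3)\
\xrightarrow{\ \text{Remark~\ref{rem:easy}}\ }\ (4)\
\xrightarrow{\ \text{Theorem~\ref{thm:shatter}}\ }\ (1).
\]
We start with the learner.

\begin{thm}\label{thm:learn}
If $G$ has a core, then $\Iso{G}$ is online learnable.
\end{thm}

\begin{proof}
We use finitely supported real vectors indexed by the subsets of $\N$ of size at most two. For a pair $e=\{u,v\}$, let $x_e$ be the indicator vector of its four subsets. Thus $\|x_e\|^2=4$ and $w\cdot x_e=w_\emptyset+w_{\{u\}}+w_{\{v\}}+w_e$ for every vector $w$.

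Let $S$ be a core. Then $\chi_G(e)$ depends only on $e\cap S$, so the equations
\begin{equation}\label{eq:linear}
z\cdot x_e=\chi_G(e)\qquad\text{for all pairs } e \tag{$\ast$}
\end{equation}
have a solution $z$ supported on subsets of $S$. Indeed, first choose $z_\emptyset$ to satisfy those with $e\cap S=\emptyset$, then each $z_{\{u\}}$ to satisfy those with $e\cap S=\{u\}$, and last each $z_e$ with $e\subseteq S$ to satisfy the equation for $e$. Relabeling the coordinates gives, for any target $H\in\Iso{G}$, a vector $z'$ with $\|z'\|=\|z\|$ and $z'\cdot x_e=\chi_H(e)$ for all $e$.

The learner keeps a vector $w$, initially $0$, and predicts $+1$ on $e$ if and only if $w\cdot x_e>0$. After a mistake it replaces $w$ by $w+yx_e$, where $y=\chi_H(e)$. At a mistake we have $y\,(w\cdot x_e)\le 0$ and $y\,(z'\cdot x_e)=1$, so
\[
\|w+yx_e-4z'\|^2-\|w-4z'\|^2\;=\;2y\,(w\cdot x_e)-8y\,(z'\cdot x_e)+4\;\le\;-4 .
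\]
The non-negative quantity $\|w-4z'\|^2$ starts at $16\|z\|^2$, so there are at most $4\|z\|^2$ mistakes.
\end{proof}

For the converse, we first note that a failure to be a core is always witnessed by a transposition.

\begin{lem}\label{lem:swap}
If a finite set $S$ is not a core of $G$, there are distinct vertices $a,b,c$ with $a,b\notin S$ such that $\{a,c\}$ is an edge and $\{b,c\}$ is not.
\end{lem}

\begin{proof}
Some permutation fixing $S$ pointwise maps a pair to one of the opposite sign. On that pair it agrees with a product of at most two transpositions of vertices outside $S$, so one such transposition $(a\ b)$ is not an automorphism. This means that some third vertex $c$ is adjacent to exactly one of $a$ and $b$, say to $a$.
\end{proof}

The vertex $c$ may lie in $S$. The coloring in the next proof takes care of this.

\begin{thm}\label{thm:shatter}
If $G$ has no core, then $\VC{\Fin{G}}=\infty$.
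\end{thm}

\begin{proof}
For $n=0,1,2,\dots$, choose $a_n,b_n,c_n$ by Lemma~\ref{lem:swap}, taking for $S$ the set of all vertices chosen so far. The pairs $\{a_n,b_n\}$ are disjoint, so $c_n$ lies in at most one earlier pair $\{a_m,b_m\}$. Color the indices red or blue in increasing order, giving $n$ a color different from that of this $m$, if it exists. Let $I$ be an infinite set of indices of one color. Then
\[
c_i\notin\{a_j,b_j\}\qquad\text{for all } i,j\in I .
\]
This holds for $j<i$ by the coloring, for $j=i$ by the lemma, and for $j>i$ by the choice of $S$.

For a finite $J\subseteq I$, let $h_J$ swap $a_j$ with $b_j$ for each $j\in J$ and fix all other vertices. For $i\in I$, the involution $h_J$ fixes $c_i$. Hence it exchanges the edge $\{a_i,c_i\}$ with the non-edge $\{b_i,c_i\}$ if $i\in J$, and fixes both otherwise. Therefore
\[
\{a_i,c_i\}\text{ is an edge of } h_J(G)\iff i\notin J .
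\]
So the pairs $\{a_i,c_i\}$ with $i\in I$ are distinct, and $\Fin{G}$ shatters every finite set of them.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Explicit bounds and hypergraphs}\label{sec:more}
The concluding section of \cite{CDSS} proposes comparing online learnable graphs by their Littlestone dimension. The arguments above show that this dimension is at most quadratic in the VC dimension.

\begin{cor}\label{cor:bounds}
If a smallest core of $G$ has $s$ vertices, then
\[
s/6\;\le\;\VC{\Fin{G}}\;\le\;\Ld{\Iso{G}}\;\le\;32s^2 .
\]
\end{cor}

\begin{proof}
If $s=0$, then $\Iso{G}=\{G\}$ and all four numbers vanish, so let $s\ge1$. The solution of \eqref{eq:linear} has $|z_\emptyset|=1$ and $|z_\emptyset+z_{\{u\}}|=1$ for $u\in S$, whence $|z_{\{u\}}|\le2$ and $|z_e|\le4$. Thus $\|z\|^2\le 1+4s+16\binom{s}{2}\le 8s^2$, which gives the last inequality. The middle one is Remark~\ref{rem:easy}.

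Let $d=\VC{\Fin{G}}$. If $s>6d$, no set of at most $6d$ vertices is a core, so the construction in Theorem~\ref{thm:shatter} runs for $2d+1$ steps. Some color is then used $d+1$ times, giving a shattered set of size $d+1$, a contradiction.
\end{proof}

Neither argument depends on edges having two vertices. All our definitions apply to $r$-uniform hypergraphs on $\N$, with $r$-element sets in place of pairs.

\begin{cor}\label{cor:hyper}
Theorem~\ref{thm:main} holds for $r$-uniform hypergraphs, for every $r\ge 2$.
\end{cor}

\begin{proof}
Remark~\ref{rem:easy} is unchanged. In Theorem~\ref{thm:learn}, let $x_e$ indicate the $2^r$ subsets of $e$. Solve \eqref{eq:linear} by choosing $z_A$, for $A\subseteq S$ with $|A|\le r$ in order of increasing size, to satisfy the equations with $e\cap S=A$. Each mistake then lowers $\|w-2^rz'\|^2$ by at least $2\cdot 2^r-2^r=2^r$.

In Lemma~\ref{lem:swap}, use at most $r$ transpositions. The vertex $c$ becomes an $(r-1)$-element set $C$, disjoint from $\{a,b\}$, such that $C\cup\{a\}$ is an edge and $C\cup\{b\}$ is not. In Theorem~\ref{thm:shatter}, the set $C_n$ meets at most $r-1$ earlier pairs $\{a_m,b_m\}$, so with $r$ colors we can color $n$ differently from all these $m$. For an infinite color class $I$, the permutations $h_J$ fix every $C_i$ with $i\in I$ pointwise, and $C_i\cup\{a_i\}$ is an edge of $h_J(G)$ if and only if $i\notin J$.
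\end{proof}

\section{Conclusions and future work}
The characterization of \cite{CDSS} follows from the definition of a core alone: a core makes adjacency a finitely supported linear function, and the absence of one supplies independent transpositions. We have not tried to optimize Corollary~\ref{cor:bounds}. It would be interesting to know whether $\Ld{\Iso{G}}$ is always within a constant factor of $\VC{\Iso{G}}$.

\begin{thebibliography}{10}

\bibitem{Block}
H.~D. Block.
\newblock The perceptron: a model for brain functioning.~I.
\newblock {\em Reviews of Modern Physics}, 34:123--135, 1962.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
\newblock Learnability and the Vapnik--Chervonenkis dimension.
\newblock {\em Journal of the ACM}, 36:929--965, 1989.

\bibitem{CDSS}
V.~Cipriani, V.~Delle~Rose, L.~San~Mauro, and G.~Sold\`a.
\newblock On statistical learning of graphs.
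\newblock arXiv:2507.13054, 2025.

\bibitem{GHP}
C.~Gentile, M.~Herbster, and S.~Pasteris.
\newblock Online similarity prediction of networked data from known and unknown graphs.
\newblock In {\em Proceedings of COLT}, 2013. arXiv:1302.7263.

\bibitem{Knight}
J.~F. Knight.
\newblock Degrees coded in jumps of orderings.
\newblock {\em Journal of Symbolic Logic}, 51:1034--1042, 1986.

\bibitem{Littlestone}
N.~Littlestone.
\newblock Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm.
\newblock {\em Machine Learning}, 2:285--318, 1988.

\bibitem{Lozin}
V.~Lozin.
\newblock Graph parameters, Ramsey theory and the speed of hereditary properties.
\newblock arXiv:1608.07727.

\bibitem{Novikoff}
A.~B.~J. Novikoff.
\newblock On convergence proofs on perceptrons.
\newblock In {\em Proceedings of the Symposium on the Mathematical Theory of Automata}, volume~12, pages 615--622, 1962.

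\bibitem{Rosenblatt}
F.~Rosenblatt.
\newblock The perceptron: a probabilistic model for information storage and organization in the brain.
\newblock {\em Psychological Review}, 65:386--408, 1958.

\bibitem{SZ}
E.~R. Scheinerman and J.~Zito.
\newblock On the size of hereditary classes of graphs.
\newblock {\em Journal of Combinatorial Theory, Series B}, 61:16--39, 1994.

\end{thebibliography}

\end{document}
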